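# Exact Certification of Finite-Width Neural Networks Against Label Poisoning on High-Dimensional Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For neural networks, exact polynomial-time certificates against label flipping have required infinite width and a prediction score that is linear in the training labels. We remove both requirements on high-dimensional random data. Our algorithm, **FiniteCert**, applies to smooth binary classifiers whose hidden layers have any fixed width and depth. All layers are trained by a constant number of ordinary gradient steps of any constant size, so the network can learn features. For $n$ training samples, FiniteCert treats every budget up to any fixed multiple of $\sqrt{n/\log n}$. It runs in **polynomial time** and is **sound on every input**. Suppose the training inputs are independent and sub-Gaussian in dimension $d=O(n)$, the test point is Gaussian, and the decision threshold has a small random offset. Then FiniteCert is **exact** with probability $1-o(1)$: for each budget it either certifies the prediction or returns an attack that changes it. Under a nondegeneracy condition, the true radius has order $\sqrt{n/\log n}$. The guarantees are asymptotic, and the degree of the polynomial grows with the size of the hidden layers.

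## 1 Introduction

A label-flipping adversary alters some training labels in order to change a prediction. A robustness certificate proves that no attack within a given budget succeeds. It is *exact* if it certifies every budget for which this is true.

Smoothing (Rosenfeld et al., 2020) and partition aggregation (Levine & Feizi, 2021) obtain certificates by modifying the learner. For an unmodified network, the available methods give up either exactness or efficiency. Propagating bounds through training is sound but incomplete (Sosnin et al., 2024). Mixed-integer formulations are exact but have no polynomial time bound, either for infinitely wide networks (Sabanayagam et al., 2025) or for finite ones (Sosnin et al., 2026).

Mohgaonkar et al. (2026) obtained both properties with ScaLabelCert. They consider infinitely wide networks trained with the squared loss or a heavily regularized hinge loss. The score is then a fixed weighted sum of the labels, and sorting the weights gives the optimal attack. They identify effective white-box certificates for finite-width networks as an open direction.

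At finite width the labels also determine the features, so the effect of one flip depends on all the others. The error of the kernel approximation does not vanish at fixed width, while an exact certificate must resolve a single flip. *Can a network that learns its features be certified exactly in polynomial time?*

We show that it can. The main case of interest has input dimension proportional to sample size, a standard regime for studying feature learning (Dandi et al., 2024; Han & Imaizumi, 2025). There the network has $\Theta(n)$ trained parameters and the loss is nonconvex. **Our contributions** are the following.

**1.** We give **FiniteCert**, a polynomial-time certificate for budgets $O(\sqrt{n/\log n})$. It covers smooth binary classifiers of fixed hidden size trained for a constant number of steps, and it is always sound. It is exact with probability $1-o(1)$ for sub-Gaussian data with $d=O(n)$, a Gaussian test point and a randomized threshold (Theorem 1). To our knowledge, this is the first such guarantee for finite-width networks.

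**2.** We identify the structure that makes this possible. Under efficiently checkable conditions, every near-optimal attack in a given direction differs from the sorted attack in only $\tilde O(n^{1/4})$ labels. On these attacks training is additive up to an error $n^{-0.54}$, which is below the scale $n^{-1/2}$ of a single flip (Lemma 2).

**3.** In the same data model, and under a nondegeneracy condition, we show that $\sqrt{n/\log n}$ is the scale of the true radius (Theorem 2). Theorem 1 also extends to partition ensembles of a fixed number of finite-width networks (Corollary 1).

**Paper organization.** Sec. 2 fixes the setting, Sec. 3 builds the certificate and Sec. 4 states its guarantees. Sec. 5 discusses limitations. Proofs are in App. A and related work is in App. B.

## 2 Preliminaries

**Notation.** Unmarked norms are Euclidean or operator norms. For a vector with blocks $g_j$, put $\|g\|_1=\sum_j|g_j|$ and $\|g\|_\infty=\max_j|g_j|$, and let $g_N$ be its restriction to $N$. For a block matrix $Z$, we write $Z_{I,D}$ for a submatrix and $Z^\circ$ for $Z$ with its diagonal blocks set to zero. The constants $C,c>0$ do not depend on $n$ or $d$, and $n$ is large. We write $x\lesssim x'$ for $x\le(\log n)^Cx'$. Fix any constant $\kappa>0$ and set

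$$L=\log n,\qquad \lambda=\sqrt{L/n},\qquad \bar k=\lfloor\kappa/\lambda\rfloor,$$
$$\varepsilon=L^{-1/4},\qquad \zeta=\exp(-L^{1/3}),\qquad \tau_0=\lambda L^{-1/8},\qquad \delta=n^{-0.54}.$$

**Networks and Training.** The network is $f(x)=\Phi(Wx,v)$. Here $W\in\mathbb R^{w\times d}$ is the first weight matrix and $v\in\mathbb R^{q-w}$ contains all other weights and biases. Given samples $(x_j,y_j)\in\mathbb R^d\times\{\pm1\}$ and an initialization, training performs

$$(W,v)^{s+1}=(W,v)^s-\frac1n\sum_{j=1}^n\eta_j^s\,\nabla_{(W,v)}\ell(f(x_j),y_j),\qquad s=0,\dots,T-1.$$

The step sizes $\eta_j^s\in[0,\bar\eta]$ are fixed in advance. This includes full-batch descent and mini-batches of size $\Theta(n)$, with samples reused. Write $\mathcal L(h,y)=\ell(\Phi(h),y)$.

**Assumption 1 (learner).** The numbers $q,T,\bar\eta$ are constants. The function $\Phi$ has bounded derivatives of orders 1 and 2, and $\mathcal L(\cdot,\pm1)$ has bounded derivatives of orders 1 to 4.

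This covers tanh and sigmoid networks of any fixed width and depth, with cross-entropy or squared loss and bounded initial $v$. For these networks $|\nabla_v\mathcal L|$ is bounded in terms of $|v|$ alone. Hence $v$ stays in a fixed ball for every dataset, and smoothly cutting off $\Phi$ outside that ball changes nothing.

**Label-flipping and Certification.** For a test point $t$ and a threshold $b$, the prediction is $+1$ if $f(t)>b$ and $-1$ otherwise. Let

$$o(S)=(Wt,v)\in\mathbb R^q$$

be computed from the final weights after training with the labels in $S\subseteq[n]$ flipped. The output on $t$ is then $\Phi(o(S))$. The *radius* $r$ is the largest $k\le n$ such that no $S$ with $|S|\le k$ changes the prediction. The adversary knows everything, including $t$, $b$ and the initialization.

**Assumption 2 (data).** For a constant $B_0$:

- $d\le B_0n$.
- The pairs $(x_j,y_j)$ are independent, and $\mathbb E\exp(\langle x_j,\nu\rangle^2/B_0^2)\le2$ for all unit vectors $\nu$.
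- The test point is an independent Gaussian vector whose mean and covariance have norm at most $B_0$.
- The initialization is fixed independently of the samples and the test point.

Each label may depend arbitrarily on its input. Assumption 2 is not used for soundness.

We count real arithmetic operations and evaluations of $\Phi$, $\mathcal L$ and their derivatives at unit cost. Our tolerances leave inverse-polynomial slack, so linear programs need only be solved to inverse-polynomial accuracy.

## 3 Methodology: FiniteCert

FiniteCert sorts the effects of single flips, retrains on the resulting attack, and measures single flips again. It then runs tests which prove that the second measurement describes every competitive attack. The tests use a sufficiently large constant $B\ge2$.

### 3.1 Bounding the Interaction Between Flips

**Training as a Causal System.** We call the sample indices *sites*. We allow a third label $\bot$, meaning "deleted", with $\mathcal L(\cdot,\bot)=0$. The test point is a site $0$ with $x_0=t$ and label $\bot$. Let $X$ have rows $x_0,\dots,x_n$.

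Put $\theta=\sqrt n\,(W,v)$ and define the linear maps $A_j\theta=(Wx_j,v)$. Stack the times $0,\dots,T$, let $A_j$ act at each time, and let $A$ stack the maps $A_j$. Training is then the system

$$\theta=\theta_{\rm init}+JA^\top c,\qquad h_j=A_j\theta,\qquad c_j^s(h_j,y_j)=-\eta_j^s\nabla\mathcal L(h_j^s,y_j),$$

where $(J\vartheta)^s=\sum_{s'<s}\vartheta^{s'}$ and $\eta_j^T=0$. The operator $J$ is *strictly causal*: its output at time $s$ uses only earlier times.

At a labeling $y'\in\{\pm1,\bot\}^n$, let $K_j$ be the Jacobian of $c_j$ in $h_j$, and put $K=\operatorname{diag}(K_j)$. Define

$$M=(I-JA^\top KA)^{-1}J,\qquad R_{ij}=A_iMA_j^\top.$$

Both are strictly causal. Let $a_j$ consist of the $q$ time-$T$ rows of $R_{0j}$. It is the linear response of $o$ to a perturbation of $c_j$.

For each coordinate of $o$, let $H_j$ be the Hessian at $h_j$ of that coordinate of $h\mapsto a_jc_j(h,y_j')$. Put

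$$Q=R^\top\operatorname{diag}(H_j)R.$$

The matrices $R$ and $Q$ are indexed by $[n]$ unless stated otherwise. Statements about $H$ and $Q$ refer to all $q$ coordinates.

**Checkable Conditions.** A labeling is *regular* if $\|X\|\le B\sqrt n$ and

$$\|a_j\|\le B\lambda,\qquad \|R_{ij}\|\le B\lambda,\qquad \|Q_{ij}\|\le B\lambda^2\qquad\text{for all }i\ne j.$$

Let $E$ be the set of sites at which some entry of $a_j$ exceeds $\varepsilon\lambda$ in absolute value. The labeling passes the *bulk test* if:

- $|E|\le\zeta n$, and
- there are numbers $\nu_j\ge\mathbf 1_{j\in E}-\zeta$ such that every entry of $R^{\circ\top}\operatorname{diag}(\nu_j)R^\circ$ is at most $\zeta\lambda$ in absolute value.

The second condition is a linear program. Finally, for $N\subseteq[n]$ define

$$\beta(N,u)^2=\max_{Z\in\{R^\circ,\ R^{\circ\top},\ Q^\circ/\lambda\}}\ \max_{i\in[n]}\ \max_{|I|\le u}\ \sum_{l\in I}\|Z_{N,i}^\top Z_{N,l}\|.$$

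This is computed by sorting, and $\beta(\emptyset,u)=0$.

**Lemma 1 (Interaction bound).** *Start from a regular labeling and change the labels on a set $D$ of size $u\le2\bar k$. Let $\Delta o$ be the change in $o$, and let $z_j$ be its change when only site $j$ is changed. For any $N\subseteq[n]$, put $u'=|D\setminus N|$ and $\beta=\beta(N,u)$. Then*

$$\Big|\Delta o-\sum_{j\in D}z_j\Big|\le C\big(\lambda\beta u+\lambda^2u(u'+1)\big).\tag{1}$$

*If the starting labeling also passes the bulk test, then*

$$\Big|\Delta o-\sum_{j\in D}z_j\Big|\le C\big(\lambda(\beta+\sqrt\zeta)u+\varepsilon\lambda u'\big).\tag{2}$$

The proof is in App. A.1. With $N=\emptyset$, bound (1) is of order $\lambda^2u^2$, which at $u\approx\bar k$ is as large as the attack itself. The lemma improves on this in two ways. Flips inside a small set $N$ interact weakly, and in (2) each flip outside $N$ adds an error of only $o(\lambda)$.

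### 3.2 Localizing the Near-Optimal Attacks

From now on $z_j=o(\{j\})-o(\emptyset)$. The *additive model* centered at a set $S_0$ is

$$\hat o_{S_0}(S)=o(S_0)+\sum_{j\in S\triangle S_0}\big(o(S_0\triangle\{j\})-o(S_0)\big).$$

It is obtained from $n+1$ training runs.

Fix a unit vector $\xi\in\mathbb R^q$ and a budget $1\le k\le\bar k$. Give site $j$ the score $\sigma_j=\xi\cdot z_j$. Let $S_0$ contain $k$ sites with the highest scores, and let $\tau$ be the $k$-th highest score. We *accept* $(\xi,k)$ if $\tau\ge\tau_0$ and the following tests pass.

- **(T1)** The given labeling is regular and passes the bulk test. The labeling with $S_0$ flipped is regular.
- **(T2)** At both labelings, $\beta(N,u)^2\le B\lambda^2\sqrt u\,(|N|+u)$. This is required for all $u\le2\bar k$ and every set $N$ consisting of the sites whose scores lie in an interval.
- **(T3)** At most $n^{0.6}$ scores are at least $0.97\tau$. For $0\le\gamma\le1/(L^2\sqrt n)$, at most $L^B(1+n\gamma)$ scores are within $\gamma$ of $\tau$.
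- **(T4)** For every $j$, we have $|o(S_0\cup\{j\})-o(S_0\setminus\{j\})-z_j|\le L^Bn^{-3/4}$.

**Lemma 2 (Localization).** *Let $(\xi,k)$ be accepted and put $\hat o=\hat o_{S_0}$. Suppose $|\xi'-\xi|\le n^{-1/4}$, $|S|\le k$ and*

$$\max\{\xi'\cdot o(S),\ \xi'\cdot\hat o(S)\}\ge\xi'\cdot o(S_0)-n^{-1/2}.$$

*Then $|S\triangle S_0|\lesssim n^{1/4}$ and $|o(S)-\hat o(S)|\le\delta$.*

The proof is in App. A.2. Up to logarithms, departing from $S_0$ in $u$ labels loses at least $u^2/n$ in total score. The drift of the single-flip effects recovers at most $un^{-3/4}$, and interactions recover at most $u^{7/4}/n$ plus a fraction of the loss. The loss dominates once $u$ exceeds $n^{1/4}$.

### 3.3 The Certificate

The adversary optimizes the nonlinear function $\Phi(o)$, so we combine all directions. We bound

$$m(k)=\min_{|S|\le k}\Phi(o(S)).$$

The maximum is treated by minimizing $-\Phi(o(S))$.

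If $n$ is below a constant $n_0$, or the given labeling fails its part of (T1), FiniteCert returns trivial bounds. Otherwise it tests $(\xi,k)$ for all $1\le k\le\bar k$ and all $\xi$ in a fixed $1/n$-net $\Xi$ of the unit sphere, of size $n^{O(q)}$.

**Lower Bound.** For an additive model $\hat o$, let $P_k(\hat o)$ be the convex hull of $\{\hat o(S):|S|\le k\}$. It is an affine image of $\{\chi\in[0,1]^n:\sum_j\chi_j\le k\}$. By (2) with $N=\emptyset$, there is a constant $C_1$ such that

$$|o(S)-\hat o_\emptyset(S)|\le C_1\varepsilon\qquad\text{for all }|S|\le\bar k.\tag{3}$$

Let $\mathcal C_k$ be the set of $\omega\in\mathbb R^q$ with two properties. First, $|\omega-p|_\infty\le C_1\varepsilon$ for some $p\in P_k(\hat o_\emptyset)$. Second, for each accepted $(\xi,k)$, some $p\in P_k(\hat o_{S_0})$ satisfies

$$\xi\cdot(\omega-p)+n^{-1/4}|\omega-p|_\infty\le2\delta.\tag{4}$$

This is a compact convex set of diameter $O(1)$, described by a linear program of size $n^{O(q)}$. By testing which cells of a grid meet it, we compute a lower bound $\underline m(k)$ on $\min_{\mathcal C_k}\Phi$ with error at most $1/n$.

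**Upper Bound.** Take $\hat o_\emptyset$ and each accepted model, and round the increments to $n^{-2}\mathbb Z^q$. The knapsack dynamic program lists one set for each attainable pair of a cardinality at most $k$ and a rounded value. Retrain on every listed set, and let $\overline m(k)$ be the smallest output found.

## 4 Results

**Theorem 1 (Exact certification at finite width).** *Fix a learner satisfying Assumption 1 and constants $\kappa,B_0$. For suitable constants $B,n_0$, FiniteCert is deterministic, runs in time $\mathrm{poly}(d)\,n^{O(q)}$, and returns integers $\underline r,\overline r$ with the following properties.*

*(a) On every input, $\underline r\le\min\{r,\bar k\}\le\overline r$. If $\overline r<\bar k$, it also returns a successful attack with at most $\overline r+1$ flips.*

*(b) Suppose Assumption 2 holds, and the threshold $b$ is independent of the other inputs and has density at most $B_1$. Then, with probability at least $1-C/n-CB_1(\log n)^{-1/8}$,*

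$$\boxed{\ \underline r=\overline r=\min\big\{r,\ \lfloor\kappa\sqrt{n/\log n}\rfloor\big\}.\ }$$

The proof is in App. A.3–A.6. The threshold may be uniform on an arbitrarily short fixed interval around zero. It plays no role in training.

**The Scale of the Radius.** Call a training run *$c_0$-responsive* if, for every unit $\xi\in\mathbb R^w$, at least $c_0n$ single flips each change the final $\xi^\top W$ by a vector of norm at least $c_0/\sqrt n$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold with probability $1-O(1/n)$, where $(W,v)$ are the weights trained on the given labels.*

*(a) $r\ge\min\{\bar k,\ \lfloor c\,|f(t)-b|\sqrt{n/\log n}\rfloor\}$.*

*(b) Suppose the run is $c_0$-responsive and the covariance of $t$ is at least $c_0I$. Then for every $g\in\mathbb R^w$ with $|g-Wt|\le c_0^{3/2}\kappa/8$, some $S$ with $|S|\le\bar k$ satisfies $|\Phi(o(S))-\Phi(g,v)|\le C\varepsilon$.*

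In the setting of (b), suppose the prediction has a constant margin, and a bounded change of $Wt$ reverses it with a constant margin. Then $r=\Theta(\sqrt{n/\log n})$, and the cap in Theorem 1 is inactive for a large enough constant $\kappa$.

Responsiveness is easy to see after one full-batch cross-entropy step of any constant size $\eta>0$. Flipping $j$ then changes $\xi^\top W$ by $\pm(\eta/n)\,\big((\xi,0)\cdot\nabla\Phi(h_j^0)\big)x_j^\top$. Take a two-layer tanh network with fixed nonzero initial output weights and orthonormal initial rows, and standard Gaussian inputs with $d\asymp n$. The scalar factor is then almost surely nonzero for each $\xi$. Compactness of the sphere and the law of large numbers give responsiveness with high probability.

**Corollary 1 (Partition ensembles).** *Split the samples by index into a fixed number of equal parts. Train a network satisfying Assumption 1 on each part, and predict by majority vote. Then Theorem 1 holds with $r$ replaced by the radius of the ensemble.*

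This supplies exact finite-width inputs to the binary case of EnsembleCert (Mohgaonkar et al., 2026). Theorem 2 and Corollary 1 are proved in App. A.7.

## 5 Discussion

**Comparison with Black-Box Partitioning.** The black-box certificate for $N_p$ partitions is at most $N_p/2$. To reach the scale of Theorem 2 it needs $N_p=\Omega(\sqrt{n/\log n})$, which leaves each base network $O(\sqrt{n\log n})$ samples. When $d\asymp n$, this is far below the input dimension. FiniteCert reaches that scale for one network trained on all the data.

**Limitations.** The result concerns computational complexity, and we report no experiments. The constants grow at least exponentially with $T$ in our analysis, $n_0$ is very large, and the failure bound decays slowly. The exponent of the running time is proportional to $q$, although it does not depend on $T$ or $\kappa$. We do not cover ReLU activations, more than two classes, or training to convergence. On inputs that fail the tests, the certificate is valid but may be trivial. When $d\ll n$, the radius may exceed the cap.

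## 6 Conclusion

Exact polynomial-time certification does not require a score that is linear in the labels. For smooth networks of fixed hidden size, trained for a constant number of steps on high-dimensional random data, the competitive attacks within our budget range form a small set on which training is almost additive. This can be verified efficiently and with enough precision to resolve individual flips. Long training runs and growing width remain open.

## A Theoretical Details

### A.1 Lemma 1: The Interaction Bound

**Stability.** If $\|X\|\le C\sqrt n$, then $\|A\|\le C$. The inverse defining $M$ is a Neumann series with at most $T+1$ terms, so $\|M\|,\|R\|\le C$.

For two labelings that differ at $u$ sites,

$$\|\Delta c^s\|\le C(\sqrt u+\|\Delta h^s\|),\qquad \|\Delta h^s\|\le C\|\Delta\theta^s\|\le C\sum_{s'<s}\|\Delta c^{s'}\|.$$

Induction on $s$ and Assumption 1 give

$$\|\Delta\theta\|^2+\|\Delta h\|^2+\sum_j\|\Delta K_j\|^2+\sum_j\|\Delta\nabla^2c_j\|^2\le Cu.\tag{5}$$

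We also use the resolvent identities

$$M''-M'=M'A^\top(K''-K')AM''=M''A^\top(K''-K')AM'.\tag{6}$$

**An exact expansion.** Let $y'$ be the starting labeling and $y''$ the new one. We treat one coordinate of $o$ at a time. Define

$$e_j=c_j(h_j+\Delta h_j,y_j'')-c_j(h_j,y_j')-K_j\Delta h_j.$$

Then $\Delta\theta=MA^\top e$, $\Delta h=Re$ and $\Delta o=\sum_ja_je_j$. Since $e^\top Qe=\sum_j\Delta h_j^\top H_j\Delta h_j$, we have

$$\Delta o=\sum_j\psi_j+\tfrac12e^\top Q^\circ e,\qquad \psi_j=a_je_j-\tfrac12\Delta h_j^\top H_j\Delta h_j+\tfrac12e_j^\top Q_{jj}e_j.\tag{7}$$

Put $\varphi=R^\circ e$, so that $\Delta h_j=R_{jj}e_j+\varphi_j$. The block $R_{jj}$ is strictly causal, and $e_j^s$ is a Lipschitz function of $\Delta h_j^s$. We can therefore solve this equation forward in time. Given $y_j''$, both $\Delta h_j^s$ and $e_j^s$ are $C$-Lipschitz functions of $\varphi_j^0,\dots,\varphi_j^s$. At $\varphi_j=0$ they are bounded, and they vanish if $j\notin D$. In particular $\psi_j=\psi_j(\varphi_j)$.

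Taylor's theorem gives $|e_j|\le C(\mathbf 1_{j\in D}+|\Delta h_j|^2)$, so $\|e\|_1\le Cu$ by (5). Regularity then gives, in turn,

$$\|\varphi\|_\infty\le C\lambda u\le C,\qquad \|e\|_\infty\le C,\qquad \|e\|^2+\|\varphi\|^2\le Cu.\tag{8}$$

We have $\|H_j\|\le C\|a_j\|$, and hence $\|Q\|,\|Q^\circ\|\le C\lambda$. Put $\alpha_j=\|a_j\|+\|Q_{jj}\|\le C\lambda$. For $j\notin D$, Taylor's theorem gives

$$|e_j^s|\le C\sum_{s'\le s}|\varphi_j^{s'}|^2,\qquad |\psi_j|\le C\alpha_j|\varphi_j|^3.\tag{9}$$

For $j\in D$ we have $|\psi_j-\psi_j(0)|\le C\alpha_j|\varphi_j|$. Therefore

$$\Big|\Delta o-\sum_{j\in D}\psi_j(0)\Big|\le C\sum_{j\in D}\alpha_j|\varphi_j|+C\sum_j\alpha_j|\varphi_j|^3+|e^\top Q^\circ e|.\tag{10}$$

**Proof of (1).** Let $Z$ be one of the matrices in the definition of $\beta$. If $\|g\|_1\le Cu$ and $\|g\|_\infty\le C$, then

$$\|(Zg)_N\|^2\le\sum_i|g_i|\sum_l\|Z_{N,i}^\top Z_{N,l}\|\,|g_l|\le C\beta^2u.\tag{11}$$

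Put $U=\beta u+\lambda uu'$. Split $e=e_N+e_{D\setminus N}+e_*$, where $e_*$ is supported outside $N\cup D$. By (8) and (11),

$$\sum_{j\in D}|\varphi_j|\le\sqrt u\,\|\varphi_N\|+u'\|\varphi\|_\infty\le CU.$$

Next let $Y_s=\sum_j|\varphi_j^s|^3$. Let $g$ have blocks $|\varphi_j^s|\varphi_j^s$ at time $s$ and vanish at other times. Then $Y_s=\langle g,R^\circ e\rangle$, and (8) gives $\|g\|_1\le Cu$, $\|g\|_\infty\le C$ and $\|g\|^2\le CY_s$. The three parts of $e$ contribute to $Y_s$ as follows.

- The part $e_N$ contributes at most $C\beta u$, by (11) for $R^{\circ\top}$.
- The part $e_{D\setminus N}$ contributes at most $C\lambda uu'$, by regularity.
- The part $e_*$ contributes only through times before $s$. By (8) and (9), its contribution is at most $C\big(Y_s\sum_{s'<s}Y_{s'}\big)^{1/2}$.

Hence $Y_s\le C(U+\sum_{s'<s}Y_{s'})$. Induction on $s$ and (9) give

$$\sum_{j\in D}|\varphi_j|+\sum_j|\varphi_j|^3+\|e_*\|^2\le CU.\tag{12}$$

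In $e^\top Q^\circ e$, the terms containing $e_N$ total at most $C\lambda\beta u$, by (11). The other terms containing $e_{D\setminus N}$ total at most $C\lambda^2uu'$. The remaining term is at most $\|Q^\circ\|\|e_*\|^2\le C\lambda U$. So (10) is at most $C\lambda U$.

The case $D=\{j\}$, $N=\emptyset$ gives

$$|z_j-\psi_j(0)|\le C\lambda^2.\tag{13}$$

Summing (13) over $D$ proves (1).

**Proof of (2).** For any restriction $g$ of $e$, the bulk test gives

$$\|(R^\circ g)_E\|^2\le\zeta\|R^\circ g\|^2+C\zeta\lambda\|g\|_1^2\le C\zeta u.\tag{14}$$

Put $Q_{jj}'=Q_{jj}-R_{jj}^\top H_jR_{jj}=\sum_{l\ne j}R_{lj}^\top H_lR_{lj}$. Splitting this sum according to $E$ gives

$$\|Q_{jj}'\|\le C\varepsilon\lambda+C|E|\lambda^3\le C\varepsilon\lambda.$$

Thus $\alpha_j\le C\varepsilon\lambda$ outside $E$. In the two sums of (10), sites outside $E$ contribute at most $C\varepsilon\lambda U$, by (12). Sites in $E$ contribute at most $C\lambda\sqrt\zeta\,u$, by (14).

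The quadratic terms containing $e_N$ are bounded as before. For $g=e-e_N$ we have $\|g\|^2\le C(u'+U)$ and

$$g^\top Q^\circ g=\sum_l\Big[(Rg)_l^\top H_l(Rg)_l-(R_{ll}g_l)^\top H_l(R_{ll}g_l)\Big]-\sum_jg_j^\top Q_{jj}'g_j.$$

The terms with $l\notin E$ and the last sum total at most $C\varepsilon\lambda\|g\|^2$. Since $(Rg)_l-R_{ll}g_l=(R^\circ g)_l$, the terms with $l\in E$ total at most $C\lambda\sqrt\zeta\,u$, by (14). Finally, $U\le\beta u+Cu'$ and $\lambda\le\sqrt\zeta$. Together with (13), this proves (2). ∎

### A.2 Lemma 2: Localization

Put $D=S\triangle S_0$ and $u=|D|$, and assume $u\ge1$. Let $\Gamma=\sum_{j\in D}|\sigma_j-\tau|$. Since $|S|\le|S_0|$ and $\tau>0$,

$$\sum_{j\in S}\sigma_j-\sum_{j\in S_0}\sigma_j\le-\Gamma.\tag{15}$$

By (T4) and $|z_j|\le C\lambda$, it follows that

$$\xi'\cdot(\hat o(S)-o(S_0))\le-\Gamma+L^Cun^{-3/4}.\tag{16}$$

If $u\ge4L^B$, apply (T3) with $\gamma=u/(4nL^B)$. At least half of the sites in $D$ have $|\sigma_j-\tau|>\gamma$. So in all cases

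$$u^2\lesssim1+n\Gamma.\tag{17}$$

We claim that

$$\Gamma\lesssim un^{-3/4}+u^{7/4}/n+n^{-1/2}.\tag{18}$$

If the hypothesis of the lemma holds for $\hat o(S)$, this follows from (16). Suppose it holds for $o(S)$.

*Excluding distant attacks.* Apply (2) at the given labeling to both $S$ and $S_0$, with $N=\{j:\sigma_j\ge0.97\tau\}\supseteq S_0$. By (T2) and (T3), $\beta^2\lesssim n^{-0.15}$. With (15), this gives

$$\xi\cdot(o(S)-o(S_0))\le-\Gamma+C\varepsilon\lambda|S\setminus N|+C\sqrt\zeta.$$

Each site of $S\setminus N$ contributes at least $0.03\tau_0$ to $\Gamma$, and $\varepsilon\lambda=o(\tau_0)$. So the middle term is at most $\Gamma/2$. Replacing $\xi$ by $\xi'$ costs $O(n^{-1/4})$. Hence $\Gamma\le C\sqrt\zeta$, and (17) gives $u\lesssim\zeta^{1/4}\sqrt n$.

*Excluding intermediate attacks.* Now (T3) applies with $\gamma=L^2u/n$. Take $N=\{j:|\sigma_j-\tau|\le\gamma\}$. Then $|N|\lesssim u$, and $u'=|D\setminus N|$ satisfies $\lambda^2uu'\le\Gamma/L$. Apply (1) and (T2) at $S_0$ to get

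$$|o(S)-\hat o(S)|\le L^Cu^{7/4}/n+C\Gamma/L.$$

With (16) and the hypothesis, this proves (18).

*The remaining attacks.* Inequalities (17) and (18) give $u\lesssim n^{1/4}$, and then $\Gamma\lesssim n^{-1/2}$. Take $N=\{j:|\sigma_j-\tau|\le n^{-17/24}\}$. Then

$$|N|\lesssim n^{7/24},\qquad |D\setminus N|\lesssim n^{5/24},\qquad \beta\lesssim n^{-7/24}.$$

Bound (1) at $S_0$ gives $|o(S)-\hat o(S)|\lesssim n^{-13/24}$. This is at most $\delta$ for large $n$, because $13/24>0.54$. ∎

### A.3 Sparse Blocks of the Response Matrices

In App. A.3–A.5, Assumption 2 holds and constants depend only on the learner, $\kappa$ and $B_0$. There we apply Lemma 1 with the regularity constant supplied by the next lemma. The constant $B$ is chosen afterwards.

**Lemma 3.** *With probability $1-O(n^{-2})$, we have $\|X\|\le C\sqrt n$, and every labeling within $\bar k+2$ changes of $y$ satisfies $\max_j\|a_j\|\le C\lambda$ and*

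$$\|R^\circ_{I,D}\|+\|Q^\circ_{I,D}\|/\lambda\le C\lambda\sqrt u\qquad\text{for all }u\ge1\text{ and }|I|,|D|\le u.$$

*Proof.* We use a standard sub-Gaussian bound. Let $|I|\le u$, and let $V$ be a subspace of parameter space that has dimension $O(u)$ and is independent of the samples in $I$. Then, with probability at least $1-\exp(-x)$,

$$\|A_I|_V\|\le C\sqrt{(u+x)/n}.\tag{19}$$

Indeed, the rows of the $W$-components of $V$ span $O(u)$ dimensions. For each unit $\nu$ in that span, $\mathbb E\exp\big(\sum_{j\in I}\langle x_j,\nu\rangle^2/C\big)\le2^u$. Markov's inequality and a $1/2$-net bound the $W$-part. The $v$-part has norm at most $\sqrt{u/n}$. The same argument gives $\|X\|\le C\sqrt n$.

A *pattern* $\pi$ specifies whether each training label is kept, flipped or deleted. Let $\mathcal P(u)$ be the set of patterns with at most $\sqrt u/\lambda$ labels not kept.

**Claim.** Let $J$ be any fixed strictly causal scalar matrix on a constant number of times. Let $K^\pi$ be block diagonal over sites, with blocks that are lower triangular in time. Suppose that $K^\pi$ vanishes at the deleted sites and does not depend on their samples. Suppose also that, on an event $\Omega$, we have $\|A\|\le C$, $\|K_j^\pi\|\le C$ for all $\pi,j$, and

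$$\sum_j\|K_j^\pi-K_j^{\pi'}\|^2\le Cu\quad\text{whenever }\pi,\pi'\in\mathcal P(u)\text{ differ in at most }u\text{ sites}.\tag{20}$$

Define $M^\pi$ and $R^\pi$ as in Sec. 3.1. Then on $\Omega$, outside an event of probability $n^{-2}$,

$$\|R^\pi_{I,D}\|\le C\lambda\sqrt u$$

for all integers $u\ge1$, all $\pi\in\mathcal P(u)$ and all disjoint $I,D$ of size at most $u$.

*Proof of the claim.* For $u>\lambda^{-2}$, use $\|R^\pi\|\le C$. Otherwise put $\bar u=\lceil\sqrt u/\lambda\rceil\ge u$. Let $\pi'$ be $\pi$ with $I$ deleted, and let $\pi''$ delete $I$ and keep all other labels. All three patterns lie in $\mathcal P(4u)\subseteq\mathcal P(4\bar u)$.

For a time $s$, let $V'$ be the space of vectors $(M^{\pi'}A^\top g)^s$ with $g$ supported on $D$. Define $V''$ in the same way from $\pi''$. Both spaces have dimension $O(u)$ and are independent of the samples in $I$. There are at most $\exp(CuL)$ choices of $(I,D)$ and $\exp(C\bar uL)$ choices of $\pi'$. By (19) and a union bound, simultaneously for all choices,

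$$\|A_I|_{V''}\|\le C\lambda\sqrt u,\qquad \|A_I|_{V'+V''}\|\le C\lambda\sqrt{\bar u}.\tag{21}$$

We prove the claim for the time-$s$ rows by induction on $s$, for all $u$ together. The first rows vanish. Let $g$ be a unit vector supported on $D$. By (6),

$$M^\pi A^\top g=M^{\pi'}A^\top\big(g+(K^\pi-K^{\pi'})R^\pi g\big).$$

Let $g'$ be the part of the bracket on $D$, so that $\|g'\|\le C$. Only times before $s$ of the remaining part affect time $s$. By (20) and the bound on the blocks, their squared norm is at most $C$ times the sum of the $u$ largest values of $|(R^\pi g)_j^{<s}|^2$ over $j\notin D$. By induction this is at most $C\lambda^2u$. Thus

$$(M^\pi A^\top g)^s=(M^{\pi'}A^\top g')^s+O(\lambda\sqrt u).$$

Repeat the argument for $\pi'$ and $\pi''$, with $4\bar u$ in place of $u$. It gives $g''$ supported on $D$, with $\|g''\|\le C$, such that

$$(M^{\pi'}A^\top g')^s=(M^{\pi''}A^\top g'')^s+\vartheta,\qquad \|\vartheta\|\le C\lambda\sqrt{\bar u}.$$

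This identity shows that $\vartheta\in V'+V''$. Applying $A_I$ and using (21), we obtain

$$\|(R^\pi g)_I^s\|\le C\lambda\sqrt u+C\lambda^2\bar u\le C\lambda\sqrt u.$$

This proves the claim.

**The bounds on $R$ and $a$.** Apply the claim to the training system, allowing $I$ to contain the permanently deleted site $0$. Condition (20) follows from (5). This bounds $R_{I,D}$ for disjoint sets. Taking $I=\{0\}$ gives

$$\sum_{j\in D}\|a_j^\pi\|^2\le C\lambda^2u\qquad\text{for }\pi\in\mathcal P(u),\ |D|\le u.\tag{22}$$

The labelings in the lemma lie in $\mathcal P(u_0)$ for a constant $u_0$. For them, $\|a_j\|\le C_0\lambda$ with a constant $C_0$.

**The bound on $Q$.** For every pattern, define $\tilde H_j$ like $H_j$, with $a_j$ replaced by $a_j/\lambda$ clipped entrywise to $[-C_0,C_0]$. On two copies of the time axis, put

$$\tilde J=\begin{pmatrix}J&0\\0&J^\top\end{pmatrix},\qquad \tilde K_j=\begin{pmatrix}K_j&0\\ \tilde H_j&K_j^\top\end{pmatrix}.$$

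Order the first copy forward, followed by the second copy backward. Then $\tilde J$ is strictly causal and $\tilde K_j$ is lower triangular. The lower left block of the resulting response matrix is $R^\top\tilde HR$.

The blocks $\tilde K_j$ are bounded and vanish at deleted sites. They do not depend on deleted training samples. By (6),

$$a^\pi-a^{\pi'}=a^\pi(K^\pi-K^{\pi'})R^{\pi'}.$$

For patterns as in (20), inequalities (5) and (22) therefore give $\sum_j\|a_j^\pi-a_j^{\pi'}\|^2\le C\lambda^2u$. With (5), this proves (20) for $\tilde K$. Apply the claim with $I,D\subseteq[n]$. For the labelings in the lemma the clipping is inactive, so $R^\top\tilde HR=Q/\lambda$.

Finally, let $F$ be a uniformly random subset of $[n]$. With zero padding, $Z^\circ_{I,D}=4\,\mathbb E\,Z_{I\cap F,\,D\setminus F}$. This extends the bounds to overlapping sets. ∎

On this event every labeling in the lemma is regular. Test (T2) also holds, because Cauchy–Schwarz gives, for $|I|\le u$,

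$$\sum_{l\in I}\|Z_{N,i}^\top Z_{N,l}\|\le C\sqrt u\,\|Z_{N,i}\|\,\|Z_{N,I}\|\le C\lambda^2\sqrt u\,(|N|+u).$$

### A.4 Counting Scores

**Lemma 4.** *With probability $1-O(n^{-2})$, the given labeling passes the bulk test, and the following hold for all $\xi\in\Xi$ and $1\le k\le\bar k$.*

*(a) If $\tau\ge\tau_0$, then (T3) holds.*

*(b) If $\tau<\tau_0$, then $\sum_{j\in S}\sigma_j\le2\tau_0k+\varepsilon$ for all $|S|\le k$.*

*Proof.* We use Theorem 1 of Chen et al. (2015) in the following form. If a Gaussian vector $(g_j)$ has covariance $\Sigma\preceq\rho\operatorname{diag}(\Sigma)$ with $\rho\ge1$, then all nonnegative measurable $F_j$ satisfy

$$\mathbb E\prod_jF_j(g_j)\le\prod_j\big(\mathbb E F_j(g_j)^\rho\big)^{1/\rho}.$$

**A concentration bound.** Suppose there are $O(n)$ coordinates, with means $O(n^{-1/2})$ and $\|\Sigma\|\lesssim1/n$. Let $I\subseteq\mathbb R$ have distance at least $\varepsilon\lambda$ from zero. Put $p_j=\Pr(g_j\in I)$ and fix $|b_j|\le1$. Then, with probability $1-O(\exp(-L^2))$,

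$$\Big|\sum_jb_j(\mathbf 1_{g_j\in I}-p_j)\Big|\lesssim1+\Big(\sum_jp_j\Big)^{1/2}.\tag{23}$$

To see this, discard the coordinates with standard deviation below $1/(L\sqrt n)$. Their total probability of entering $I$ is at most $\exp(-L^2)$. For the others we may take $\rho\lesssim1$. For $|x|\le1/\rho$, the moment generating function of the sum is then at most $\exp(\rho x^2\sum_jp_j)$. Chernoff's bound gives (23).

Now condition on training data whose input matrix has norm at most $C\sqrt n$, and for which $\|R_{ij}\|\le C\lambda$ at the given labeling for distinct $i,j\in[n]$. This condition does not involve $t$, and it holds on the event of Lemma 3.

**The bulk test.** The entries of the $a_j$ are jointly Gaussian, with means $O(n^{-1/2})$ and covariance of norm $O(1/n)$. Each exceeds $\varepsilon\lambda$ in absolute value with probability at most $\exp(-c\sqrt L)\le\zeta^3$.

Let $n_j$ count the exceeding entries of $a_j$, and put $\nu_j=n_j-\mathbb En_j\ge\mathbf 1_{j\in E}-\zeta$. By (23), $|E|\le\zeta n$. Each entry of $R^{\circ\top}\operatorname{diag}(\nu_j)R^\circ$ is a linear combination of the $\nu_j$ with fixed coefficients $O(\lambda^2)$. By (23), its absolute value is $\lesssim\lambda^2(1+\sqrt{n\zeta^3})$, which is below $\zeta\lambda$.

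**The scores.** Let $e^{(j)}$ be the vector $e$ of App. A.1 for the single flip $j$. By (8) and (9), the matrix with columns $e^{(j)}$ has diagonal blocks $O(1)$ and other blocks $O(\lambda^2)$. These estimates use only the bounds on which we conditioned. The matrix therefore has norm $O(L)$.

Since the flip changes $\theta$ by $MA^\top e^{(j)}$, the scores are jointly Gaussian with covariance of norm $\lesssim1/n$. By (5), their means and standard deviations are $O(n^{-1/2})$.

For an interval $I\subseteq[\tau_0/2,\infty)$, let $\#(I)$ be the number of scores in $I$, and let $\mu(I)$ be its mean. Simultaneously for all such intervals and all $\xi\in\Xi$,

$$\#(I)\lesssim1+\mu(I),\qquad \mu(I)\lesssim1+\#(I).\tag{24}$$

Indeed, partition $[\tau_0/2,1]$ into cells of length about $n^{-3}$ and add the cell $(1,\infty)$. Each cell has mean count at most one. Apply (23) to all unions of consecutive cells.

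Fix a number $\tau\ge\tau_0$ and put $p_j=\Pr(\sigma_j>\tau)$. Let $\chi_j\ge cL^{3/8}$ be the number of standard deviations between $\tau$ and the mean of $\sigma_j$. For $\gamma\le1/(L^2\sqrt n)$, the Gaussian tail estimates give

$$\Pr(\sigma_j\ge0.97\tau)\le p_j^{0.9},\qquad \Pr(\sigma_j\ge2\tau)\le\exp(-cL^{3/4})\,p_j,$$
$$\Pr(|\sigma_j-\tau|\le\gamma)\le CL^2\sqrt n\,\gamma\,p_j+n^{-2}.$$

For the first bound, the standardized value of $0.97\tau$ is at least $0.96\chi_j$, and $0.96^2>0.9$. For the second, the standardized value of $2\tau$ exceeds $\chi_j$ by at least $cL^{3/8}$. For the third, the probability is at most $n^{-2}$ if $\chi_j\ge L$. Otherwise the standard deviation is at least $1/(L\sqrt n)$, and the density on the window is at most $CL^2\sqrt n\,p_j$.

These inequalities hold for every $\tau\ge\tau_0$, so we may evaluate them at the $k$-th highest score. In case (a), fewer than $k$ scores exceed $\tau$, so (24) gives $\sum_jp_j\lesssim\sqrt n$. Hölder's inequality gives $\sum_jp_j^{0.9}\lesssim n^{0.55}$. Both parts of (T3) now follow from (24).

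In case (b), argue at $\tau_0$. The number of scores above $2\tau_0$ is $\lesssim1+\sqrt n\exp(-cL^{3/4})$. Each is at most $C\lambda$ by regularity, so they sum to at most $\varepsilon$. ∎

### A.5 Single-Flip Effects After the Sorted Attack

The set $S_0$ depends on every sample and on the test point. The next proof shows that it depends very little on any one sample.

**Lemma 5.** *With probability $1-O(n^{-2})$, test (T4) holds for all $\xi\in\Xi$ and $1\le k\le\bar k$ with $\tau\ge\tau_0$.*

*Proof.* Fix $j$ and $\xi$, and let $\sigma_i^{(j)}$ be the scores computed with site $j$ deleted. Let $\mathcal F$ consist of all subsets of $[n]\setminus\{j\}$ that differ in at most $L^C$ places from an upper level set of these scores. This family does not depend on $(x_j,y_j)$, and $\log|\mathcal F|\lesssim1$.

On the events of Lemmas 3 and 4, bound (1) with $u=2$ gives $|\sigma_i^{(j)}-\sigma_i|\le C\lambda^2$. So $S'=S_0\setminus\{j\}$ differs from $\{i\ne j:\sigma_i^{(j)}\ge\tau\}$ only at sites with $|\sigma_i-\tau|\le C\lambda^2$. There are $\lesssim1$ such sites by Lemma 4. Hence $S'\in\mathcal F$.

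Consider two labelings with $j$ deleted, one with $S'$ flipped and one with no flips. Let $\partial$ denote the difference between them. We claim that

$$|\partial h_j|+\|\partial R_{jj}\|+\|\partial a_j\|/\lambda+\|\partial Q_{jj}\|/\lambda\lesssim n^{-1/4}.\tag{25}$$

Write $h_j=A_j\theta$ and $a_j=FA_j^\top$, where $F$ consists of the time-$T$ rows of $A_0M$. For each member of $\mathcal F$, the differences $\partial\theta$ and $\partial F$ do not depend on $(x_j,y_j)$. Condition on $t$ and the other samples. A sub-Gaussian union bound over $\mathcal F$ gives, with probability $1-\exp(-L^2)$,

$$|\partial h_j|\lesssim\|\partial\theta\|/\sqrt n,\qquad \|\partial a_j\|\lesssim\|\partial F\|/\sqrt n.$$

By (5), (6) and regularity, $\|\partial\theta\|\le C\sqrt k$ and $\|\partial F\|\le C\lambda\sqrt k$. This bounds the first and third terms of (25).

Both labelings have $K_j=0$. So (5), (6) and regularity give $\|\partial R_{[n],j}\|\le C\lambda\sqrt k$, which bounds the second term.

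Both also have $H_j=0$, so $Q_{jj}=\sum_{l\ne j}R_{lj}^\top H_lR_{lj}$. The bound on $\partial F$ and (5) give $\sum_l\|\partial H_l\|^2\le C\lambda^2k$. Therefore

$$\|\partial Q_{jj}\|\le C\lambda\|\partial R_{[n],j}\|+C\lambda^2\sum_l\|\partial H_l\|\le C\lambda^2\sqrt k+C\lambda^3\sqrt{nk}.$$

This proves (25).

Now restore site $j$ with a label $y''\in\{\pm1\}$. By (7) and (13), each coordinate of $o$ changes by

$$a_j\hat e+\tfrac12\hat e^\top Q_{jj}\hat e+O(\lambda^2),\qquad\text{where }\hat e=c_j(h_j+R_{jj}\hat e,\,y'').$$

By causality, $\hat e$ is a bounded Lipschitz function of $(h_j,R_{jj})$. By (25), the effect of restoring $j$ differs by $\lesssim n^{-3/4}$ between the two labelings. Subtracting the cases $y''=-y_j$ and $y''=y_j$ gives (T4). A union bound over $j$ and $\xi$ completes the proof. ∎

### A.6 Theorem 1: Soundness and Exactness

**Complexity.** There are $n^{O(q)}$ pairs $(\xi,k)$, and each test takes polynomial time. Each grid and each dynamic program has $n^{O(q)}$ cells or states.

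**Soundness.** We show that $o(S)\in\mathcal C_k$ whenever $|S|\le k$. The first condition is (3).

Let $(\xi,k)$ be accepted, and let $\xi'$ lie in the $\ell_1$-ball of radius $n^{-1/4}$ around $\xi$. A maximizer of $\xi'\cdot o$ over sets of size at most $k$ satisfies the hypothesis of Lemma 2. Therefore

$$\min_{p\in P_k(\hat o_{S_0})}\xi'\cdot(o(S)-p)\le2\delta.$$

By the minimax theorem, one $p$ works for all $\xi'$ in the ball. This is (4). Hence $\underline m(k)\le m(k)\le\overline m(k)$ on every input.

If the prediction is $+1$, call $k$ *certified* when $\underline m(k)>b$ and *broken* when $\overline m(k)\le b$. For the prediction $-1$, use the corresponding bounds on the maximum. Let $\underline r$ be the largest certified budget, or $0$ if there is none. Let $\overline r$ be the smallest broken budget minus one, or $\bar k$ if there is none. This proves (a).

For (b), choose $B$ larger than the constants in App. A.3–A.5, and work on the events of Lemmas 3–5. Every pair with $\tau\ge\tau_0$ is then accepted. It suffices to show that

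$$\operatorname{Leb}\Big(\bigcup_{k=1}^{\bar k}[\underline m(k),\overline m(k)]\Big)\le CL^{-1/8}.\tag{26}$$

Indeed, the same argument applies to the maximum. These sets do not depend on $b$, and if $b$ avoids them, every budget is either certified or broken.

**Rounding.** Let $\hat o$ be one of the additive models used by the algorithm. For every $p\in P_k(\hat o)$ and unit $\xi$, some listed set $S$ satisfies

$$|\hat o(S)-p|\le C\lambda,\qquad \xi\cdot\hat o(S)\ge\xi\cdot p-1/n.\tag{27}$$

To prove this, represent $p$ by a vector $\chi\in[0,1]^n$ with $\sum_j\chi_j\le k$. Among the vectors with the same image and the same sum, choose a vertex. It has at most $q+1$ fractional coordinates. With the other coordinates fixed, the budget constraint defines an integral polytope, so we can round without decreasing $\xi\cdot\hat o$. Each increment has norm $O(\lambda)$. Passing to the representative in the dynamic program costs at most $1/n$.

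Let $\omega$ minimize $\Phi$ on $\mathcal C_k$. It lies within $C\varepsilon$ of $P_k(\hat o_\emptyset)$. By (3) and (27),

$$\overline m(k)-\underline m(k)\le C\varepsilon\qquad\text{for every }k.\tag{28}$$

If $\nabla\Phi(\omega)\ne0$, let $\xi_*$ be the unit vector in the direction $-\nabla\Phi(\omega)$, and choose $\xi\in\Xi$ within $1/n$ of it. Call $k$ *strong* if this pair $(\xi,k)$ has $\tau\ge\tau_0$. Call all other budgets, including those with zero gradient, *weak*.

**Strong budgets.** Since $\mathcal C_k$ is convex, $\omega$ maximizes the inner product with $\xi_*$ on it. Hence

$$\xi\cdot o(S)\le\xi\cdot\omega+\delta\qquad\text{for all }|S|\le k.$$

Put $\hat o=\hat o_{S_0}$, and let $p$ witness (4) for $\omega$. Lemma 2, applied to a maximizer of $\xi\cdot\hat o$, gives $\xi\cdot p\le\xi\cdot\omega+2\delta$. Then (4) yields

$$\xi\cdot(\omega-p)\le2\delta,\qquad |\omega-p|_\infty\le4\delta n^{1/4}.$$

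The listed set $S$ from (27) satisfies $\xi\cdot\hat o(S)\ge\xi\cdot\omega-3\delta\ge\xi\cdot o(S_0)-4\delta$. So Lemma 2 gives $|o(S)-\hat o(S)|\le\delta$. Consequently,

$$\xi_*\cdot(\omega-o(S))\le C\delta,\qquad |\omega-o(S)|^2\le C(\delta^2\sqrt n+\lambda^2)\le C\delta.$$

Taylor's theorem gives $\Phi(o(S))\le\Phi(\omega)+C\delta$. The intervals of the strong budgets thus have total length at most $C\bar k\delta=O(n^{-0.04})$.

**Weak budgets.** Let $k$ be weak, and choose $p\in P_k(\hat o_\emptyset)$ within $C\varepsilon$ of $\omega$. For $k'\le k$, the point

$$p'=o(\emptyset)+\frac{k'}k\big(p-o(\emptyset)\big)$$

lies in $P_{k'}(\hat o_\emptyset)$, and $|p'-p|\le C\lambda(k-k')$. By Lemma 4(b), or trivially if the gradient vanishes,

$$\nabla\Phi(\omega)\cdot(p'-p)\le C\big(\tau_0(k-k')+\varepsilon\big).$$

Now use Taylor's theorem, (3), (27) and $\Phi(\omega)\le m(k)$. They give

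$$m(k)\le m(k')\le m(k)+C\big(\tau_0(k-k')+\lambda^2(k-k')^2+\varepsilon\big).$$

The error is $O(\varepsilon)$ whenever $k-k'\le L^{-1/8}/\lambda$.

Split the budgets into $O(L^{1/8})$ consecutive blocks of at most this length. In each block that contains a weak budget, take the largest one, $k$. By the last display and (28), the intervals of all weak budgets in that block lie within $C\varepsilon$ of $m(k)$. So the weak intervals cover measure $O(L^{1/8}\varepsilon)=O(L^{-1/8})$. This proves (26). ∎

### A.7 Theorem 2 and Corollary 1

**Theorem 2(a).** At a regular labeling, every $|S|\le\bar k$ satisfies

$$|o(S)-o(\emptyset)|\le\max_j\|a_j\|\,\|e\|_1\le C\lambda|S|.$$

The claim follows because $\Phi$ is Lipschitz.

**Theorem 2(b).** Take directions $(\xi,0)$ with $\xi$ in a $1/n$-net of the unit sphere of $\mathbb R^w$. The proof of (24) applies to this net as well. In each direction, at least $c_0n$ scores have standard deviation at least $c_0^{3/2}/\sqrt n$. So the expected number of scores above $c_0^{3/2}\lambda/4$ is at least $n^{0.9}$. By (24), the actual number exceeds $\bar k$.

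Project $P_{\bar k}(\hat o_\emptyset)-o(\emptyset)$ onto $\mathbb R^w$. Its support function is at least $c_0^{3/2}\kappa/4-o(1)$ in every direction. It therefore contains the centered ball of radius $c_0^{3/2}\kappa/8$. By (27) and (3), every target $g$ in the theorem is attained within $C\varepsilon$ by an attack with at most $\bar k$ flips. By (5), that attack moves $v$ by $O(\sqrt{\bar k/n})$. The claim follows because $\Phi$ is Lipschitz. ∎

**Corollary 1.** Let $r_i$ be the radius of the $i$-th network, and suppose $\ell_0$ votes must change to overturn the ensemble. The parts are disjoint. So the cheapest attack costs the sum of the $\ell_0$ smallest values $r_i+1$ among the networks voting for the prediction. The ensemble radius capped at $\bar k$ is thus a nondecreasing function of the values $\min\{r_i,\bar k\}$.

Each part satisfies Assumption 2 with a larger constant. Apply Theorem 1 to each part, with $\kappa$ enlarged so that its cap is at least $\bar k$. Combine the resulting bounds and attacks, and take a union bound over the parts. ∎

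## B Extended Discussion and Related Work

**Poisoning Certificates.** The sorting step, and the aggregation used in Corollary 1, come from Mohgaonkar et al. (2026). When the score is linear in the labels, the additive model is exact and sorting already gives the optimal attack. Sosnin et al. (2026) encode a whole finite training run as a mixed-integer program. Their method is exact without distributional assumptions and covers more threat models, but it has no polynomial time guarantee.

**Robustness Auditing.** Ranking samples by influence is a standard way to search for harmful deletions (Broderick et al., 2020). Hu et al. (2024) show that it can fail when effects are not additive, and they study recomputing influences during the search. Rubinstein & Hopkins (2024) give deletion certificates for least squares that are always valid and are tight up to a factor $1+o(1)$ on suitable random data. Our guarantee follows that pattern, and we share their idea of separating an additive term from a remainder bounded through Gram matrices. Here the remainder comes from nonlinear training dynamics, and it must be bounded below the effect of one sample. The quantity $\beta$ is a restricted form of the cumulative coherence of Tropp (2004). The rounding in (27) is the Shapley–Folkman argument.

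**High-Dimensional Training Dynamics.** Celentano et al. (2021), Han (2024) and Han & Imaizumi (2025) describe first-order methods in the proportional regime. Leaving samples out, and separating a sample's self-response from the field created by the others, are established tools in that literature. Those results describe a typical training run. Certification also needs control of all $\exp(\tilde\Theta(\sqrt n))$ relabeled runs through conditions that can be checked efficiently, which is the role of Lemmas 1–3.
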